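\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FG}{F_{\mathrm{GOE}}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The Density of Shocks in the KPZ Fixed Point\\ with Flat or Non-Stationary Brownian Initial Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
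Start the KPZ fixed point from $\sigma$ times its invariant Brownian motion, where $\sigma\ge0$ and $\sigma\neq1$. Call a point a shock if its variational problem has more than one maximizer. We prove that the mean number of shocks per unit length at time $t$ is exactly $\frac{4m_\sigma}{3(\sigma^2-1)}t^{-2/3}$, where $m_\sigma$ is the mean height at time one. For flat data the constant is $1.0134\ldots$, an explicit multiple of the mean of the Tracy-Widom GOE distribution. For flat data we also find the intensity of shocks at each height $r$. It equals $4(\partial_t+\frac1{12}\partial_r^3)F$, where $F$ is the one-point distribution function, so the shocks measure exactly the failure of $F$ to solve the linear part of the KP equation. Both results come from an exact identity in Brownian last passage percolation.
\end{abstract}

\section{Introduction}

A growth model in the KPZ class remembers how rough its substrate was. The scaling limit of such models, the KPZ fixed point \cite{MQR}, is given by a variational formula in the directed landscape $\cL$ \cite{DOV,NQR}. Throughout, Brownian motions are two-sided, vanish at $0$, and have variance $2|x|$ at $x$. Fix $\sigma\ge0$, let $B$ be a Brownian motion independent of $\cL$, and set
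\begin{equation}\label{var}
h(t,y)=\max_{x\in\R}\{\sigma B(x)+\cL(x,0;y,t)\}.
\end{equation}
Chhita, Ferrari and Spohn \cite{CFS} found the laws of $h(1,0)$ as the limits of growth from spatially homogeneous random substrates. We write $m_\sigma=\E h(1,0)$. By scaling and translation invariance, $\E h(t,y)=m_\sigma t^{1/3}$.

For two values of $\sigma$, the one-point law is known to be governed by the Kadomtsev-Petviashvili (KP) equation
\begin{equation}\label{kp}
\partial_t\phi+\phi\,\partial_r\phi+\tfrac1{12}\partial_r^3\phi+\tfrac14\partial_r^{-1}\partial_y^2\phi=0 .
\end{equation}

\begin{example}
\textbf{Flat data, $\sigma=0$.} By \cite{Joh,CQR},
\begin{equation}\label{goe}
F(t,r):=\PP(h(t,y)\le r)=\FG\big((4/t)^{1/3}r\big).
\end{equation}
The Tracy-Widom GOE law has mean $\mu_{\mathrm{GOE}}=-1.20653\ldots$, so $m_0=4^{-1/3}\mu_{\mathrm{GOE}}$. The function $\phi=\partial_r^2\log F$ solves (\ref{kp}), which here reduces to the KdV equation \cite{QR}.
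\end{example}

\begin{example}
\textbf{Stationary data, $\sigma=1$.} The one-point law is the Baik-Rains distribution, and $m_1=0$ \cite{BR}. X.~Zhang \cite{XZ} showed that $\partial_r^2\log\int_{-\infty}^r\PP(h(t,y)\le u)\,du$ solves (\ref{kp}).
\end{example}

We know of no explicit formula for any other $\sigma$. Even in the two examples, KP comes out of algebra, and the derivation does not show which feature of the problem (\ref{var}) produces the nonlinearity. We show that for flat data this feature is the set of shocks, and that for every $\sigma\ne1$ the density of shocks can be read off from the one-point law.

\begin{definition}
Let $Z(t,y)$ be the largest maximizer in (\ref{var}). The point $y$ is a \emph{shock} at time $t$ if the maximizer is not unique. Let $\lambda_\sigma(t)$ be the expected number of shocks in $[0,1]$. For $\sigma=0$, define a measure $n_t$ on $\R$ by
\[
n_t(A)=\E\,\#\{y\in[0,1]:\ y\text{ is a shock at time }t,\ h(t,y)\in A\}.
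\]
\end{definition}

The geodesics from the initial line to time $t$ form a forest, and the shocks separate its trees. So $\lambda_\sigma(t)$ is also the density of the trees that survive until time $t$. Our main results are the following.

\begin{theorem}\label{thm1}
Let $\sigma\ge0$, $\sigma\ne1$ and $t>0$. Almost surely the shocks at time $t$ form a locally finite set, and $Z(t,\cdot)$ is constant between consecutive shocks. Their density is
\begin{equation}\label{main1}
\lambda_\sigma(t)=\frac{4\,m_\sigma}{3(\sigma^2-1)}\,t^{-2/3},
\qquad\text{that is,}\qquad
\partial_t\E h(t,y)=\frac{\sigma^2-1}{4}\,\lambda_\sigma(t).
\end{equation}
In particular, $\lambda_0(t)=\frac{2^{4/3}}{3}|\mu_{\mathrm{GOE}}|\,t^{-2/3}=(1.0134\ldots)\,t^{-2/3}$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $\sigma=0$ and let $F$ be as in (\ref{goe}). Then $n_t$ has a density $n(t,r)$, and
\begin{equation}\label{main2}
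\partial_tF+\tfrac1{12}\partial_r^3F=\tfrac14\,n .
\end{equation}
Explicitly, $n(t,r)=\frac4{3t}\big(\FG'''(\zeta)-\zeta\FG'(\zeta)\big)$ with $\zeta=(4/t)^{1/3}r$.
\end{theorem}

\begin{remark}
The operator in (\ref{main2}) is the linear part of (\ref{kp}) for functions that do not depend on $y$. Given (\ref{main2}), the KdV equation for $\partial_r^2\log F$, integrated once in $r$, becomes
\[
\partial_r\Big(\frac nF\Big)=\frac{\partial_rF\,\partial_r^3F-(\partial_r^2F)^2}{F^2}.
\]
So KdV splits into a system for the pair $(F,n)$: a linear evolution driven by the shocks, and a constraint at fixed time. We derive the first equation by a probabilistic argument. We do not give a new proof of the second.
\end{remark}

\begin{corollary}\label{cor}
Let $\sigma\ge0$ and $\sigma\ne1$. For fixed $y\neq0$,
\begin{equation}\label{tail}
\PP\big(Z(t,0)\ne Z(t,y)\big)\sim\frac{4\,m_\sigma}{3(\sigma^2-1)}\,|y|\,t^{-2/3}\qquad\text{as }t\to\infty .
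\end{equation}
Moreover, a renormalized form of the equation $\partial_th=\frac14(\partial_yh)^2$ holds in the mean: for $t>0$,
\begin{equation}\label{hj}
\partial_t\E h(t,0)=\frac14\lim_{y\to0}\frac{\E\big(h(t,y)-h(t,0)\big)^2-2|y|}{y^2}.
\end{equation}
\end{corollary}

The exponent $2/3$ is familiar from the study of coalescing geodesics, see for instance \cite{Pim,BSS}. The closest earlier works are by Gu, Quastel and Xian \cite{GQX} and by R.~Zhang \cite{RZ}. They relate coalescence probabilities in the directed landscape to the two-point covariance of the height, which for flat data is the Airy$_1$ covariance. They also obtain $t^{-2/3}$ tails whose constants are densities of the kind considered here. We are not aware of an earlier formula for $\lambda_\sigma$, $\sigma\ne1$, in terms of the one-point law, or of any formula for the heights of the shocks. At $\sigma=1$ our identity degenerates to $m_1=0$, and we make no claim about $\lambda_1$.

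Theorem \ref{thm1} has a classical analogue, in which $\cL(x,0;y,1)$ is replaced by the parabola $-(x-y)^2$. For standard Brownian initial data, the density of shocks is then $\frac83$ times the mean height, see \cite{Gro}. This is (\ref{main1}) with $\sigma^2=\frac12$ in place of $\sigma^2-1$. The noise of the landscape contributes exactly the term $-1$.

Both theorems are scaling limits of an identity for Brownian last passage percolation, Theorem \ref{key}. We verify it in Section \ref{sec4} by a Gaussian integration by parts of the kind used in \cite{GQ,GQX,RZ}. The difficulty in taking the limit is that the discrete model could have shocks too small or too close together to be seen in the landscape, so a direct limit only bounds $\lambda_\sigma$ from above. For the lower bound we place Brownian lines on top of the landscape. Every change of exit point seen from these lines is caused by a true shock, and the same identity counts them.

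\section{Proof of Theorem \ref{thm1}}

Let $W_1,W_2,\ldots$ be Brownian motions, independent of each other and of $B$, and let $\nu_1,\nu_2,\ldots>0$. Define the lines $B_0=\sigma B$ and $B_l(x)=W_l(x)-2\nu_lx$. A \emph{path} to $(y,j)$ is a sequence $\bs=(s_0\le\dots\le s_j=y)$. Its \emph{exit point} is $s_0$ and its energy is
\begin{equation}\label{energy}
\cE(\bs)=B_0(s_0)+\sum_{l=1}^j\big(B_l(s_l)-B_l(s_{l-1})\big).
\end{equation}
Let $h_j(y)$ be the maximal energy of a path to $(y,j)$.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely has at most one maximizer \cite[Lemma 2.6]{KP}. So for fixed $(y,j)$ the maximizing path is almost surely unique. We denote its exit point by $Z_j(y)$. The law of $(h_j(y)-B_0(y),Z_j(y)-y)_{j\ge0}$ does not depend on $y$. We abbreviate
\[
h_j=h_j(0),\qquad e_j=\one\{Z_j(0)\ne Z_{j-1}(0)\}.
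\]
Everything rests on the next identity, which is proved in Section \ref{sec4}.

\begin{theorem}\label{key}
Let $\sigma\ge0$ and $j\ge1$, and let $g\in C^1(\R)$ have a bounded derivative. Then
\begin{equation}\label{keyg}
2\nu_j\,\E[g(h_j)-g(h_{j-1})]=(1+\sigma^2)\,\E g'(h_j)+(1-\sigma^2)\,\E[(1-e_j)\,g'(h_{j-1})].
\end{equation}
In particular,
\begin{equation}\label{keymean}
2\nu_j\,\E[h_j-h_{j-1}]=2+(\sigma^2-1)\,\E e_j .
\end{equation}
\end{theorem}

We will use two elementary facts about maximizing paths $\bs,\bs'$ to $(y,j),(y',j')$, at least one of which is unique.
\begin{itemize}
\item[(O)] If $y\le y'$ and $j\ge j'$, then $s_l\le s'_l$ for all $l\le j'$. Indeed, replacing $s_l,s'_l$ by $s_l\wedge s'_l,\ s_l\vee s'_l$ for $l\le j'$ preserves the total energy.
\item[(S)] Say that two paths \emph{overlap} on line $l\ge1$ if $s_{l-1}\vee s'_{l-1}<s_l\wedge s'_l$. Exchanging their coordinates $0,\dots,l-1$ then gives two paths with the same total energy. So if $\bs$ and $\bs'$ overlap on some line, then $s_0=s_0'$.
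\end{itemize}

\subsection*{The scaling limit}

Take all $\nu_l$ equal to a positive integer $\nu$. Let $L_\nu(x;y,k)$ be the maximum of the sum in (\ref{energy}), without the term $B_0$, over paths to $(y,k)$ with exit point $x$. It is $-\infty$ if $x>y$. For $t\in\nu^{-3}\mathbb N$ put
\[
\cL_\nu(x;y,t)=L_\nu\big(x;\,y+t\nu/2,\,t\nu^3\big)-t\nu^2,
\]
and round other values of $t$ up to this lattice. For $x_1\le x_2$ and $y_1\le y_2$, consider two ordered paths from $x_i$ to $(y_i+\nu/2,\nu^3)$, $i=1,2$, which overlap on no line. Let $\cS_\nu(x_1,x_2;y_1,y_2)$ be their maximal total energy, again without $B_0$, minus $2\nu^2$. Write $\cS(x;y)=\cL(x,0;y,1)$.

\begin{theorem}[\cite{DOV,DZ}]\label{conv}
As $\nu\to\infty$, $\cL_\nu(x;y,t)\to\cL(x,0;y,t)$ in law, uniformly on compact subsets of $\R^2\times(0,\infty)$. Jointly with $\cL_\nu(\cdot\,;\cdot,1)\to\cS$, the functions $\cS_\nu$ converge in law, uniformly on compact sets, to a continuous function $\cS(x_1,x_2;y_1,y_2)$.
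\end{theorem}

Call a process with values in $\R^d$ \emph{locally Brownian} if, on every compact interval, the law of its increments is absolutely continuous with respect to that of $d$ independent Brownian motions.

\begin{theorem}\label{brown}
\begin{enumerate}
\item[(a)] \cite{SV} Let $f\not\equiv-\infty$ be upper semicontinuous and bounded above. Then $x\mapsto\sup_z\{\cS(x;z)+f(z)\}$ is locally Brownian.
\item[(b)] \cite{Dau} Fix $y_1<y_2$, and put $V_1(x)=\cS(x;y_2)$ and $V_2(x)=\cS(x,x;y_1,y_2)-\cS(x;y_2)$. Then $(V_1,V_2)$ is locally Brownian.
\end{enumerate}
\end{theorem}

In these references it is the endpoint that varies. The forms above follow from the symmetry $(\mathbf x;\mathbf y)\mapsto(-\mathbf y;-\mathbf x)$, which already holds before the limit. We also need tail bounds.

\begin{lemma}\label{tails}
Let $p<\infty$. For large $\nu$, the variables $\cL_\nu(x;y,t)$ and
\[
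M_\nu(t)=\sup_{x',y'}\big\{\cL_\nu(x';y',t)+|x'-y'|-\tfrac14|y'|\big\}
\]
are bounded in $L^p$, uniformly in $\nu$ and in $(x,y,t)$ in a compact subset of $\R^2\times(0,\infty)$.
\end{lemma}

\begin{proof}
The first variable is a normalized largest GUE eigenvalue, whose tails are bounded in \cite{LR}. For the second, let $R_k(u)$ be the last passage value on $[0,u]$ across $k$ driftless lines of unit variance. By \cite[Proposition 4.3]{DV}, with probability at least $1-Ce^{-cA^{3/2}}$,
\[
R_k(u)\le2\sqrt{ku}+\sqrt u\,k^{-1/6}\big(A+C\log^{2/3}(1+k^{1/3}|\log u|)\big)\qquad\text{for all }u>0 .
\]
Take $k=\nu^3$, $u=1-2x/\nu$ and $w=\nu|\sqrt u-1|$. After Brownian scaling, this gives
\[
\cL_\nu(x;0,1)\le-w^2+A(1+w)+C(1+w)^{5/3},\qquad\text{while}\qquad |x|\le w+w^2/(2\nu).
\]
So for each $b>0$ and large $\nu$, the variable $\sup_x\{\cL_\nu(x;0,1)+b|x|\}$ is bounded in every $L^p$. Scaling extends this to other $t$, and the symmetry above gives the same bound for $\cL_\nu(0;\cdot,t)$.

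For $y\in[0,1]$ and $a=\one\{x>0\}$, the rearrangement in (O) gives the quadrangle inequality
\[
\cL_\nu(x;y,t)\le\cL_\nu(x;a,t)+\cL_\nu(0;y,t)-\cL_\nu(0;a,t).
\]
This controls the supremum over $y'\in[0,1]$. Translation invariance and a union bound over unit intervals finish the proof.
\end{proof}

Put $f_\nu(t,y)=\max_x\{\sigma B(x)+\cL_\nu(x;y,t)\}$, so that
\begin{equation}\label{dict}
f_\nu(k/\nu^3,y)=h_k\big(y+k/(2\nu^2)\big)-k/\nu .
\end{equation}
With $M'_\nu(t)=M_\nu(t)+\sup_x\{\sigma B(x)-\frac14|x|\}$ we have
\begin{equation}\label{loc}
\sigma B(x)+\cL_\nu(x;y,t)\le M'_\nu(t)+\tfrac12|y|-\tfrac34|x-y| .
\end{equation}
By Fatou's lemma, $\cL$ satisfies the same bound with a constant that has all moments. Thus the maximizers are tight, and $f_\nu(t,y)\to h(t,y)$ in law and with all moments.

Below we pass to subsequences and use Skorokhod's theorem. We may then assume that the convergence in Theorem \ref{conv} is almost sure, and that the finitely many variables $M'_\nu$ in use stay bounded. In this coupling the maxima converge, and the maximizers converge whenever the limiting maximizer is unique.

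For fixed $(t,y)$ the maximizer in (\ref{var}) is almost surely unique, by Theorem \ref{brown}(a) and \cite[Lemma 2.6]{KP}. By the quadrangle inequality and continuity, $Z(t,\cdot)$ is nondecreasing and right-continuous, and its left limit is the smallest maximizer. So the shocks are the jumps of $Z(t,\cdot)$. Let
\[
K_t[a,b]=\#\{Z(t,y):y\in[a,b]\}-1\in\{0,1,\dots,\infty\},\qquad\rho=\E K_1[0,1].
\]
The function $K_t$ is additive over adjacent intervals. By translation invariance and scaling,
\[
\E K_t[a,b]=\rho\,(b-a)\,t^{-2/3}.
\]
If $\rho<\infty$, then $Z(t,\cdot)$ is a step function and $\lambda_\sigma(t)=\rho t^{-2/3}$. It therefore suffices to prove that $\rho=4m_\sigma/(3(\sigma^2-1))$.

\subsection*{The upper bound}

\begin{lemma}\label{fatou}
Take all $\nu_l=\nu$ and let $T>0$. Then
\begin{equation}\label{fat1}
\liminf_{\nu\to\infty}\frac2\nu\sum_{j\le T\nu^3}\E e_j\ge3\rho T^{1/3}.
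\end{equation}
If $\sigma=0$ and $\tilde h_j=h_j-j/\nu$, then for every bounded continuous $\varphi\ge0$,
\begin{equation}\label{fat2}
\liminf_{\nu\to\infty}\frac2\nu\sum_{j\le T\nu^3}\E[e_j\varphi(\tilde h_{j-1})]\ge\int_0^T\!\!\int\varphi\,dn_t\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in(0,T)$ and put $k=\lceil t\nu^3\rceil$. By translation invariance we may define the $e_j$ at the endpoint $y_\nu=k/(2\nu^2)$ instead of $0$. When $\sigma=0$ we may do the same for the $\tilde h_j$.

For $u\in[0,1]$ let $j(u)=k+\lfloor2\nu^2u\rfloor$. By (\ref{dict}), the rescaled time and position of the point $(y_\nu,j(u))$ tend to $(t,-u)$, uniformly in $u$. Hence $Z_{j(u)}(y_\nu)\to Z(t,-u)$ for each rational $u$. Exit points with distinct limits are eventually distinct, so
\[
\liminf_{\nu\to\infty}\sum_{j=k+1}^{k+2\nu^2}e_j\ge K_t[-1,0].
\]
Take expectations and integrate over $t\in(0,T-\epsilon)$, using Fatou's lemma. For large $\nu$ all the indices $j$ that occur are at most $T\nu^3$, and each of them occurs for a set of $t$ of length at most $2/\nu$. Letting $\epsilon\to0$ gives (\ref{fat1}).

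Now let $\sigma=0$. By (O), all the $Z_{j(u)}(y_\nu)$ lie between those for $u=0$ and $u=1$, so they stay in a compact set. Therefore $\tilde h_{j(u)}\to h(t,-u)$ uniformly in $u$. Any rational interval around a shock in $(-1,0)$ eventually contributes an index $j$ with $e_j=1$. Shrinking these intervals, we get
\[
\liminf_{\nu\to\infty}\sum_{j=k+1}^{k+2\nu^2}e_j\varphi(\tilde h_{j-1})\ge\sum_{\text{shocks }y\in(-1,0)}\varphi(h(t,y)).
\]
The bound (\ref{fat2}) follows in the same way as (\ref{fat1}).
\end{proof}

Sum (\ref{keymean}) over $j\le k=\lfloor T\nu^3\rfloor$. Since $\sigma\neq1$, and $\E h_k(y)$ does not depend on $y$,
\begin{equation}\label{mass}
\frac2\nu\sum_{j\le T\nu^3}\E e_j=\frac{4(\E h_k-k/\nu)}{\sigma^2-1}\longrightarrow\frac{4m_\sigma T^{1/3}}{\sigma^2-1}.
\end{equation}
Together with (\ref{fat1}), this gives
\begin{equation}\label{upper}
\rho\le\frac{4m_\sigma}{3(\sigma^2-1)}<\infty .
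\end{equation}
In particular, $Z(t,\cdot)$ is a step function.

\subsection*{The lower bound}

We first show that equality of exit points in the limit forces their equality before the limit.

\begin{lemma}\label{cone}
Let $(U,V)$ be a planar Brownian motion with constant drift and nondegenerate covariance. Almost surely, no point is both a local maximum of $U$ and a one-sided local maximum of $V$.
\end{lemma}

\begin{proof}
We may assume that there is no drift and that the side is the left one. It is enough to exclude a point $x\in[0,1]$ which has both properties within a fixed distance $2b>0$.

Cut $[0,1]$ into intervals of length $\delta$, and put $\eta=\delta^{1/2-\epsilon}$. With probability tending to $1$ as $\delta\to0$, both processes oscillate by at most $\eta$ on each interval. In that case, if $x\in[a,a+\delta]$, then for all $u\in[0,b]$,
\[
U(a-u)-U(a)\le\eta,\qquad V(a-u)-V(a)\le\eta,\qquad U(a+\delta+u)-U(a+\delta)\le\eta .
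\]
After a linear change of variables, the first two conditions confine a standard planar Brownian motion to a wedge of angle $\theta<\pi$, starting at distance $O(\eta)$ from the apex. The exit time from the wedge has moments of all orders below $\pi/(2\theta)$ \cite{Spi}. By scaling, this event has probability $O(\eta^\gamma)$ for some $\gamma>1$. The third condition is independent of the first two and has probability $O(\eta)$. A union bound gives $O(\delta^{-1}\eta^{1+\gamma})$, which tends to $0$ if $\epsilon$ is small.
\end{proof}

\begin{lemma}\label{stable}
Fix $y_1<y_2$, and let $Z^\nu(y_i)$ be the maximizer in $f_\nu(1,y_i)$. In the coupling above, almost surely,
\[
\one\{Z^\nu(y_1)=Z^\nu(y_2)\}\longrightarrow\one\{Z(1,y_1)=Z(1,y_2)\}.
\]
\end{lemma}

\begin{proof}
We know that $Z^\nu(y_i)\to Z(1,y_i)$. So the only case to exclude is that $Z(1,y_1)=Z(1,y_2)=x$, while $Z^\nu(y_1)\ne Z^\nu(y_2)$ for infinitely many $\nu$. For such $\nu$ the two maximizing paths are ordered by (O), and they overlap on no line by (S). Therefore
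\[
\cS_\nu\big(Z^\nu(y_1),Z^\nu(y_2);y_1,y_2\big)=\cL_\nu(Z^\nu(y_1);y_1,1)+\cL_\nu(Z^\nu(y_2);y_2,1).
\]
In the notation of Theorem \ref{brown}(b), the limit of this equality is $V_2(x)=\cS(x;y_1)$. We also have $V_2(z)\le\cS(z;y_1)$ for every $z$. So for $z\ge x$, the quadrangle inequality gives
\[
(V_2-V_1)(z)\le\cS(z;y_1)-\cS(z;y_2)\le\cS(x;y_1)-\cS(x;y_2)=(V_2-V_1)(x).
\]
Thus $x$ is a one-sided maximum of $V_2-V_1$. It also maximizes $\sigma B+V_1$. By Theorem \ref{brown}(b) and Lemma \ref{cone}, this has probability zero.
\end{proof}

Now fix positive integers $\nu$ and $k$. Consider the model with $N^3$ lines of parameter $N$, followed by $k$ lines of parameter $\nu$, and take the endpoint $N/2$. Translate the last $k$ lines by $N/2$, and let $L_\nu$ denote passage values across these lines only. Up to a common additive constant, the heights on lines $N^3,\dots,N^3+k$ are
\[
a_0^N=f_N(1,0),\qquad a_j^N=\max_{z\le0}\{f_N(1,z)+L_\nu(z;0,j)\},\quad1\le j\le k .
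\]
Let $X^N_j$ be the maximizing $z$, with $X_0^N=0$. By (O), $X^N_k\le\dots\le X_0^N$. The exit point that belongs to $a_j^N$ is the maximizer in $f_N(1,X_j^N)$. Let $e_j^N$ be the indicator that the exit points for $j$ and $j-1$ differ. By (\ref{keymean}),
\begin{equation}\label{hybrid}
\frac{2\nu\,\E[a_k^N-a_0^N]-2k}{\sigma^2-1}=\E\sum_{j=1}^ke_j^N .
\end{equation}

\emph{First let $N\to\infty$.} Define $a_j$ and $X_j$ in the same way, with $h(1,\cdot)$ in place of $f_N(1,\cdot)$. Each $X_j$ is unique, by \cite[Lemma 2.6]{KP} applied conditionally on $h$. We have $L_\nu(z;0,j)\le C-|z|$, where the random constant $C$ has all moments. With (\ref{loc}), this gives $X_j^N\to X_j$ and $\E a_j^N\to\E a_j$.

By Theorem \ref{brown}(a), the function $x\mapsto\sigma B(x)+\max_z\{\cS(x;z)+L_\nu(z;0,j)\}$ almost surely has a unique maximizer. So no $X_j$ is a shock, and the step function $Z(1,\cdot)$ is constant near each $X_j$.

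Suppose that $Z(1,X_j)=Z(1,X_{j-1})$. Then there are rationals $y_1<X_j\le X_{j-1}<y_2$ with $Z(1,y_1)=Z(1,y_2)$. By Lemma \ref{stable} and (O), $e_j^N=0$ for all large $N$. Hence $\limsup_N\sum_je_j^N\le k\wedge K_1[X_k,0]$. These sums are bounded by $k$, so (\ref{hybrid}) yields
\begin{equation}\label{hybrid2}
\frac{2\nu\,(\E a_k-k/\nu-m_\sigma)}{\sigma^2-1}\le\E\big[k\wedge K_1[X_k,0]\big].
\end{equation}

\emph{Next let $\nu\to\infty$.} Fix a rational $\tau>0$, and take $k=\tau\nu^3$ along those $\nu$ for which this is an integer. Translate the picture by $\tau\nu/2$, which changes the heights only by a centered variable. We find that
\[
\E a_k-k/\nu=\E\max_z\{h(1,z)+\cL_\nu(z;0,\tau)\},
\]
where $\cL_\nu$ is independent of $h$, and that $X_k+\tau\nu/2$ has the law of the maximizer on the right.

Recall that $\sup_z\{h(1,z)-|z|/2\}$ has all moments and that $\cL_\nu(z;0,\tau)\le M_\nu(\tau)-|z|$. By Lemma \ref{tails}, the maximum and the maximizer are bounded in every $L^p$. Theorem \ref{conv} and the metric composition law of $\cL$ now give $\E a_k-k/\nu\to m_\sigma(1+\tau)^{1/3}$. The right side of (\ref{hybrid2}) is at most
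\[
\E K_1[-\tau\nu/2-\sqrt\nu,\,0]+k\,\PP\big(|X_k+\tau\nu/2|>\sqrt\nu\big)=\rho\,\tau\nu/2+o(\nu).
\]
Dividing (\ref{hybrid2}) by $\tau\nu/2$, we obtain
\[
\frac{4m_\sigma}{\sigma^2-1}\cdot\frac{(1+\tau)^{1/3}-1}{\tau}\le\rho .
\]
As $\tau\to0$ this matches (\ref{upper}), and Theorem \ref{thm1} follows.\qed

\section{Proof of Theorem \ref{thm2}}

Let $\sigma=0$ and take all $\nu_l=\nu$. By (\ref{mass}) and Theorem \ref{thm1}, when $\varphi=1$ the limit in (\ref{fat2}) exists and equals the right side. For $0\le\varphi\le1$, apply (\ref{fat2}) to both $\varphi$ and $1-\varphi$. It follows that
\begin{equation}\label{weak}
\frac2\nu\sum_{j\le T\nu^3}\E[e_j\varphi(\tilde h_{j-1})]\longrightarrow\int_0^T\!\!\int\varphi\,dn_t\,dt .
\end{equation}
By linearity, this holds for every bounded continuous $\varphi$.

Fix $\xi\in i\R$ and put
\[
\chi_j=\E e^{\xi\tilde h_j},\qquad\chi(t)=\E e^{\xi h(t,0)},\qquad\hat n_t(\xi)=\int e^{\xi r}\,n_t(dr).
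\]
Apply (\ref{keyg}) to the real and imaginary parts of $g(r)=e^{\xi r}$. This gives
\[
\chi_j=e^{-\xi/\nu}\,\frac{2\nu+\xi}{2\nu-\xi}\;\chi_{j-1}-\frac{\xi e^{-\xi/\nu}}{2\nu-\xi}\;\E\big[e_je^{\xi\tilde h_{j-1}}\big].
\]
The first coefficient is $1+\xi^3/(12\nu^3)+O(\nu^{-5})$, which is where the $\frac1{12}$ in (\ref{main2}) comes from. Sum over $j\le T\nu^3$, and use (\ref{weak}) and bounded convergence:
\[
\chi(T)-1=\frac{\xi^3}{12}\int_0^T\chi(t)\,dt-\frac\xi4\int_0^T\hat n_t(\xi)\,dt .
\]
By scaling, $\hat n_t(\xi)=t^{-2/3}\hat n_1(t^{1/3}\xi)$, which is continuous in $t>0$. So we may differentiate in $T$.

The function $\partial_tF=-\frac r{3t}\partial_rF$ is integrable, and $\chi'(t)=-\xi\int e^{\xi r}\partial_tF\,dr$. Hence
\[
\hat n_t(\xi)=4\int e^{\xi r}\,\partial_tF\,dr+\frac{\xi^2}3\int e^{\xi r}\,\partial_rF\,dr
\]
for $\xi\ne0$, and by continuity also for $\xi=0$. Thus $n_t=4\partial_tF+\frac13\partial_r^3F$ as tempered distributions. Since $F$ is smooth, this proves (\ref{main2}). Substituting (\ref{goe}) gives the explicit formula.\qed

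\section{Verification of the Brownian Identity}\label{sec4}

It remains to prove Theorem \ref{key} and Corollary \ref{cor}. Until the proof of the corollary, $\sigma\ge0$ and the $\nu_l>0$ are arbitrary. We use the convention $\sgn0=0$.

\begin{lemma}\label{strict}
Fix $y$ and $j\ge1$. The maximizing path to $(y,j)$ almost surely has $s_{j-1}<s_j$ and $s_0<s_1$.
\end{lemma}

\begin{proof}
Suppose that $s_l=\dots=s_j=y$ for some $l<j$, and take the least such $l$. Moving $s_l,\dots,s_{j-1}$ to the left together shows that the fixed point $y$ is a left local maximum of $B_l-B_j$. This has probability zero.

So if $s_0=s_1$, then $s_0=\dots=s_l<s_{l+1}$ for some $1\le l<j$. Moving $s_0,\dots,s_l$ together shows that $s_0$ is a local maximum of $B_0-B_{l+1}$. Moving $s_0$ alone shows that it is a left local maximum of $B_0-B_1$. Lemma \ref{cone} excludes this.
\end{proof}

The next lemma is a form of the integration by parts in \cite{GQ,GQX,RZ}. We need it with unequal drifts and with two different levels, so we give a proof.

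\begin{lemma}\label{ibp}
Let $1\le i\le j$, $a\in\R$ and $y>0$, and let $g\in C^1(\R)$ have a bounded derivative. Then
\begin{equation}\label{ibpeq}
\E\big[g(h_i(a))\,(h_j(y)-h_j(0))\big]=\int_0^y\E\big[g'(h_i(a))\,\Omega(\bs,\bs')\big]\,dz ,
\end{equation}
where $\bs$ and $\bs'$ are the maximizing paths to $(a,i)$ and $(z,j)$, and
\[
\Omega(\bs,\bs')=\sgn(s_i-s'_i)+(\sigma^2-1)\sgn(s_0-s'_0)+\sigma^2\sgn(s'_0).
\]
\end{lemma}

\begin{proof}
\emph{Regularization.} For $\beta\ge1$ let
\[
H_j(z)=\frac1\beta\log\int e^{\beta\cE(\bs)}\,ds_0\cdots ds_{j-1},
\]
where the integral is over paths to $(z,j)$. Until the last step, $\bs$ is sampled from the corresponding Gibbs measure on paths to $(a,i)$, and $\bs',\bs''$ from the one on paths to $(z,j)$. The samples are independent given the lines, and $\langle\cdot\rangle$ denotes the average over them.

We also replace $B$ and each $W_l$ by its convolution with a smooth even mollifier of width $\delta\le1$, recentered to vanish at $0$. The covariance of each becomes $v(x)+v(x')-v(x-x')$. Here $v$ is smooth and even, $|v'|\le1$, and $v'\to\sgn$ as $\delta\to0$.

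Let $\nu_*=\min_{l\le j}\nu_l$. For bounded endpoints, the centered part of $\cE(\bs)$ is at most $\Xi+\nu_*|s_0|$ in absolute value, where $\Xi$ has all moments and does not depend on $\delta$. The drifts contribute at most $C-2\nu_*|s_0|$. So $|H_i|$ and $|H_j|$ are at most $C(1+\Xi)$, uniformly in $\delta$ and $\beta$. For fixed $\beta$, Jensen's inequality bounds $\langle|s_0'|\rangle$ in the same way. These bounds justify the uses of Fubini's theorem and dominated convergence below.

\emph{Integration by parts.} Let $\dot\cE(\bs')$ be the derivative of $\cE(\bs')$ when all coordinates of $\bs'$ are shifted together. It is a centered Gaussian variable, because the shift does not change the drift terms. The same shift in the integral gives $\partial_zH_j(z)=\langle\dot\cE(\bs')\rangle$. The covariance $c(\bs,\bs')=\E[\cE(\bs)\dot\cE(\bs')]$ is bounded, and equals
\begin{align*}
c(\bs,\bs')={}&\sigma^2v'(s_0')+\sigma^2v'(s_0-s_0')\\
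&+\sum_{l=1}^i\big[v'(s_l-s'_l)-v'(s_{l-1}-s'_l)-v'(s_l-s'_{l-1})+v'(s_{l-1}-s'_{l-1})\big].
\end{align*}
Gaussian integration by parts gives
\[
\E\big[g(H_i(a))\,\partial_zH_j(z)\big]=\E\big[g'(H_i(a))\langle c(\bs,\bs')\rangle\big]+\beta\,\E\big[g(H_i(a))\langle c(\bs',\bs')-c(\bs'',\bs')\rangle\big].
\]
The last average vanishes, since $c(\bs'',\bs')-\sigma^2v'(s'_0)$ is antisymmetric in the two paths. We integrate over $z\in[0,y]$ and let $\delta\to0$. The Gibbs measures converge in total variation, so the integrated identity holds for the original lines, with $v'=\sgn$.

\emph{Telescoping.} Put $\kappa_l=\sgn(s_l-s_l')$, and let $O_l$ be the event that $\bs$ and $\bs'$ overlap on line $l$. For $z\neq a$, ties between coordinates have Gibbs measure zero. So the $l$-th term of the sum in $c$ equals $\one_{O_l}(\kappa_l+\kappa_{l-1})$.

The exchange in (S) preserves $O_l$ and the product Gibbs measure, and it changes the sign of $\kappa_{l-1}$. Hence
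\begin{equation}\label{swap}
\langle\one_{O_l}\kappa_{l-1}\rangle=0 .
\end{equation}
Outside $O_l$ we have $\kappa_l=\kappa_{l-1}$. Therefore
\[
\langle\one_{O_l}(\kappa_l+\kappa_{l-1})\rangle=\langle\one_{O_l}(\kappa_l-\kappa_{l-1})\rangle=\langle\kappa_l-\kappa_{l-1}\rangle .
\]
Summing over $l$ gives $\langle c(\bs,\bs')\rangle=\langle\Omega(\bs,\bs')\rangle$.

\emph{Zero temperature.} As $\beta\to\infty$ we have $H\to h$, and the Gibbs measures concentrate at the unique maximizing paths, which we again call $\bs,\bs'$. The law of the translated path $\bs'-z$ does not depend on $z$. So for all but countably many $z$, almost surely $s'_i\ne a$ and $s_0'\ne0$. This gives convergence of the first and third terms of $\langle\Omega\rangle$.

The second term clearly converges if $s_0\ne s_0'$. If $s_0=s'_0$, then the maximizing paths overlap on line $1$, by Lemma \ref{strict}. In that case $\langle\one_{O_1}\rangle\to1$, and (\ref{swap}) gives $\langle\kappa_0\rangle\to0=\sgn(s_0-s_0')$. This proves (\ref{ibpeq}).
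\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
If $j=1$, then $h_0=0$, $e_1=1$, and $h_1$ is exponential with mean $(1+\sigma^2)/(2\nu_1)$. In this case (\ref{keyg}) is an elementary integration by parts.

Let $j\ge2$ and $\Phi=g(h_j)-g(h_{j-1})$. We compute
\begin{equation}\label{two}
\lim_{y\downarrow0}\frac1y\,\E\big[\Phi\,(h_j(y)-h_j(0))\big]
\end{equation}
in two ways.

First, split the paths to $(y,j)$ according to the sign of $s_{j-1}$. This gives $h_j(y)-h_j(0)=B_j(y)+\ell$, where
\[
\ell=\big(\omega-(h_j-h_{j-1})\big)_+,\qquad\omega=\max_{0\le x\le y}\{h_{j-1}(x)-h_{j-1}(0)-B_j(x)\}.
\]
The variable $\Phi$ depends only on the lines on $(-\infty,0]$, so $\E[\Phi B_j(y)]=-2\nu_jy\,\E\Phi$. Since $\E h_j(y)$ is constant in $y$, we have $\E\ell=2\nu_jy$.

Next, $0\le\omega\le2\sum_{l\le j}\max_{[0,y]}|B_l|$, so $\|\omega\|_p=O(\sqrt y)$ for every $p$. Also $\ell\le\omega$, and $0\le h_j-h_{j-1}\le\omega$ whenever $\ell>0$. Hence
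\[
\E|\Phi\,\ell|\le\|g'\|_\infty\,\E[\omega\ell]\le\|g'\|_\infty\big(y^{1/4}\,\E\ell+\E[\omega^2;\,\omega>y^{1/4}]\big)=o(y).
\]
So the limit (\ref{two}) equals $-2\nu_j\E\Phi$.

Second, apply Lemma \ref{ibp} with $a=0$, once with $i=j$ and once with $i=j-1$. As $z\downarrow0$, the path $\bs'$ converges to the maximizing path to $(0,j)$. By Lemma \ref{strict}, for small $z$ we have $s'_0\le s'_{j-1}<0$, and these two paths overlap on line $1$. By (S), $s'_0=Z_j(0)$ for such $z$. By (O), $\sgn(Z_{j-1}(0)-Z_j(0))=e_j$. So almost surely, for all small $z>0$,
\[
\Omega=-1-\sigma^2\quad\text{if }i=j,\qquad\qquad\Omega=1+(\sigma^2-1)e_j-\sigma^2\quad\text{if }i=j-1 .
\]
By bounded convergence, the limit (\ref{two}) equals
\[
-(1+\sigma^2)\,\E g'(h_j)-(1-\sigma^2)\,\E[(1-e_j)g'(h_{j-1})].
\]
Comparing the two values gives (\ref{keyg}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $q(z)=\PP(Z(1,0)\ne Z(1,z))$ for $z>0$. Consider the $\lfloor1/z\rfloor$ consecutive intervals of length $z$ that start at $0$. The expected number of them that contain a shock is $\lfloor1/z\rfloor q(z)$. By Theorem \ref{thm1} and dominated convergence, $q(z)/z\to\lambda_\sigma(1)$ as $z\downarrow0$. The probability in (\ref{tail}) equals $q(|y|t^{-2/3})$, so (\ref{tail}) follows.

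For (\ref{hj}), use Lemma \ref{ibp} with $i=j$ and $g(r)=r$, and subtract the case $a=0$ from the case $a=y$. By (O) and translation invariance,
\[
\E\big(h_j(y)-h_j(0)\big)^2=2y+2(\sigma^2-1)\int_0^y\PP\big(Z_j(0)\ne Z_j(z)\big)\,dz .
\]
Take all $\nu_l=\nu$ and $j=\nu^3$, and let $\nu\to\infty$, using Lemmas \ref{tails} and \ref{stable}. We obtain a covariance identity of the type found in \cite{GQX,RZ}:
\[
\E\big(h(1,y)-h(1,0)\big)^2=2y+2(\sigma^2-1)\int_0^yq(z)\,dz .
\]
By the first paragraph and (\ref{main1}), the right side is $2y+\frac43m_\sigma y^2+o(y^2)$ as $y\downarrow0$. The increments of $h(1,\cdot)$ are stationary, so the left side is even in $y$. This proves (\ref{hj}) at $t=1$, and scaling gives every $t>0$.
\end{proof}

\end{document}
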